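# Support Size and Minimax Risk of Sampling Designs for Finite Population Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malinovsky and Rinott (2011) proved that simple random sampling of $n$ out of $N$ units, with a suitable order statistic, is minimax for a population quantile among fixed size designs and invariant estimators. We ask how far this can be improved by using a design with only $M$ possible samples. If the loss is strictly increasing in the rank error and the best order statistic is unique, we show that simple random sampling is the only minimax design.

Now fix $n\ge2$ and a continuous, strictly increasing loss, and let $N$ be large. At all but finitely many quantile levels, the excess risk of every design is of the order of its discrepancy. At these levels the least excess risk with $M$ samples is of order $\sqrt{N/M}$ throughout $N\le M\le\gamma\binom Nn$, for any fixed $\gamma<1$. The median is an exceptional level. For the sample median under square error, with odd $N$ and $n\ge3$, the least relative excess is again of order $\sqrt{N/M}$ when $N\le M\le cN^{3/2}/n^2$, with constants free of $n$. For larger $M$ the rate can fail: for odd $N$, $n=5$ and absolute error we construct a design that omits a fixed fraction of all samples and has excess risk $O(N^{-9/4})$ for the median, rather than order $N^{-2}$.

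*Keywords:* Minimax strategies, support reduction, simple random sample, discrepancy, associated random variables, median

---

## 1. Introduction

This paper concerns the amount of randomization needed for minimax estimation of a finite population quantile. Malinovsky and Rinott (2011), henceforth MR, measure the error of an estimate by the number of population units between it and the quantile. Their Theorem 5.2 says that simple random sampling and the best order statistic form a minimax strategy among all designs of size $n$ and all estimators invariant under monotone transformations. This strategy gives positive probability to all $\binom Nn$ samples, and one may hope for the same guarantee from far fewer.

For the sample mean the hope is justified. Its mean square error depends only on inclusion probabilities of orders one and two, and those of simple random sampling can be reproduced with at most $\binom N2$ samples. Quantiles behave differently. When the best order statistic is unique, no sample can be dropped. For fixed $n$, large $N$, small $\varepsilon$ and all but finitely many quantile levels, coming within a factor $1+\varepsilon$ of the minimax risk takes order $\min(N/\varepsilon^2,N^n)$ samples. These lower bounds allow unequal sample probabilities, and invariant estimators that are randomized and use the labels.

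Support reduction by matching inclusion probabilities goes back to Chakrabarti (1963) and Wynn (1977); see also Hedayat and Li (1979). Randomness bounds for estimating averages appear in Canetti et al. (1995), and Alev and First (2026) show that the worst case behavior of a sparse sampler falls short of its typical behavior.

The closest results are in discrepancy theory, where a design is a weighted hypergraph. Following Erdős and Spencer (1972) and Bollobás and Scott (2006), Räty and Tomon (2024) proved that a design with $M$ equally likely samples, $N\le M\le\frac12\binom Nn$, has discrepancy at least of order $\sqrt{N/M}$. That bound does not specify the direction of the deviation, whereas a minimax bound needs a deviation that hurts the statistician. For pairs of weighted hypergraphs, Bollobás and Scott (2015) bound the product of the two one-sided discrepancies, and the mean absolute deviation. For positive discrepancy and bisection width, one-sided bounds of the above order hold in sparse ranges, up to $M$ of order $N^{5/3}$, and fail for some denser graphs; see Alon (1997), Räty et al. (2023) and Räty and Tomon (2024). Our main step shows that for quantile risk, outside finitely many levels, the harmful deviation alone controls the two-sided discrepancy, for every design.

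Section 2 contains definitions and notations. Section 3 proves uniqueness of the minimax design. In Section 4 we compare excess risk with discrepancy (Theorem 4.1) and obtain the rate $\sqrt{N/M}$ (Theorem 4.2). Section 5 treats the median. Theorems 5.1 and 5.2 give the rate for small supports, the latter uniformly in $n$ for the sample median under square error. Theorem 5.3 shows that the median cannot be removed from the exceptional set.

## 2. Definitions and notations

We use the setting of MR. A **population** is a vector $x$ of $N$ distinct reals with label set $\mathcal N=\{1,\dots,N\}$ and distribution function $F_x$. The **loss** in estimating the $k$-th quantile by $z$ is
$$L(z,x)=G(|F_x(z)-k/N|).$$
Throughout, $G$ is continuous and strictly increasing on $[0,1]$, with $G(0)=0$.

A **design** $\mathcal P$ is a probability function on the subsets $S\subseteq\mathcal N$ of size $n\ge2$. Its **support size** is the number of $S$ with $\mathcal P(S)>0$, and its inclusion probabilities are $\pi_a$ and $\pi_{ab}$. Simple random sampling is $\mathcal P_s$, and $Y_1<\dots<Y_n$ are the sampled values. The **risk** $R(\mathcal P,t;x)$ is the expected loss of the estimator $t$.

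A possibly randomized estimator is **invariant** if it commutes in law with all increasing continuous bijections of $\mathbb R$. By the first assertion of Proposition 4.1 in MR, it equals $Y_J$ for a random index $J$. Two data sets that have the same $S$, and order its units in the same way, differ by such a bijection. So the law of $J$ depends only on $S$ and on this ordering. Dependence on the ordering does occur, as in Example 5.2 of MR, and we allow it.

The risk $r_j=R(\mathcal P_s,Y_j;x)$ does not depend on $x$. Let $j^*$ minimize it, so that $r^*=r_{j^*}$ is the minimax risk of MR. The **excess risk** of a strategy is
$$\mathcal E(\mathcal P,t)=\sup_xR(\mathcal P,t;x)-r^*.$$
We write $\mathcal E_M$ for its infimum over invariant $t$ and designs of support size at most $M$.

For a given design, a vector $y\in\mathbb R^N$ and a set $A\subseteq\mathcal N$, put
$$w_S=\mathcal P(S)-\mathcal P_s(S),\qquad W(y)=\sum_Sw_S\prod_{a\in S}y_a,$$
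$$D_i(A)=\sum_{|S\cap A|=i}w_S,\qquad H_j(A)=\sum_{i\ge j}D_i(A).$$
The coordinates of $D(A)=(D_0(A),\dots,D_n(A))$ sum to zero. Since $\sum_Sw_S=0$, the average of $D(A)$ over all $A$ of a given size is also zero. With $1_A$ the indicator vector of $A$, the **discrepancy** is
$$\operatorname{disc}(\mathcal P)=\max_A|W(1_A)|=\max_A|\mathcal P(S\subseteq A)-\mathcal P_s(S\subseteq A)|.$$

The letters $c,C$ denote positive constants that may change from line to line. Unless called absolute, they may depend on the quantities fixed in the statement, but never on $N$, $M$ or the strategy.

## 3. Uniqueness of the minimax design

Let $A_m$ be the set of labels of the $m$ smallest coordinates of $x$, and put
$$\beta_m=G(|m-k|/N)-G(|m+1-k|/N),\qquad 1\le m<N.$$
No $\beta_m$ vanishes, and $\sum_m|\beta_m|\le2G(1)$.

**Lemma 3.1.** *For every design and every $j$,*
$$R(\mathcal P,Y_j;x)-r_j=\sum_{m=1}^{N-1}\beta_mH_j(A_m).\tag{1}$$

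*Proof.* The population rank of $Y_j$ is at most $m$ exactly when $|S\cap A_m|\ge j$. Hence its loss is $G(1-k/N)+\sum_m\beta_mI(|S\cap A_m|\ge j)$. Multiply by $w_S$ and sum. □

**Lemma 3.2.** *Suppose $\Gamma=\min_{j\ne j^*}r_j-r^*>0$. Then for every design and every invariant $t$,*
$$\mathcal E(\mathcal P,Y_{j^*})\le\bigl(1+n!\,G(1)/\Gamma\bigr)\,\mathcal E(\mathcal P,t).$$

*Proof.* Let $x$ be a uniform random permutation of $(1,\dots,N)$. For each $S$, the set of ranks of its units is independent of their ordering, and hence of $J$. The average risk of $t=Y_J$ is therefore $\sum_jP(J=j)r_j$, which gives $P(J\ne j^*)\le\mathcal E(\mathcal P,t)/\Gamma$.

Each ordering of $S$ has probability $1/n!$. Thus for any fixed $x$, the probability that $J\neq j^*$ is at most $n!\,\mathcal E(\mathcal P,t)/\Gamma$. On this event the losses of $t$ and $Y_{j^*}$ differ by at most $G(1)$. □

**Theorem 3.1.** *For any $N,n,k$ such that $j^*$ is unique, if $t$ is invariant and $\mathcal E(\mathcal P,t)=0$, then $\mathcal P=\mathcal P_s$.*

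*Proof.* Write $j=j^*$. By Lemma 3.2, the expression (1) is nonpositive for all $x$. Its average over permutations of $x$ is zero, so it vanishes identically.

Exchanging the units of ranks $m$ and $m+1$ changes only $A_m$. Since $\beta_m\neq0$, the function $H_j$ is constant on sets of size $m$, and this constant is its average, zero. Thus $H_j\equiv0$. For any sample $S$,
$$0=\sum_{A\subseteq S}(-1)^{n-|A|}H_j(A)=w_S\sum_{i=j}^n(-1)^{n-i}\binom ni=(-1)^{n-j}\binom{n-1}{j-1}w_S.$$
Here every other sample contributes zero, because it misses a unit of $S$. □

**Remark 3.1.** Uniqueness of $j^*$ is needed. Take square error, $n$ even, $N>2n$ odd, and $k=(N+1)/2$. By Theorem 4.3 of MR, a fair choice between $Y_{n/2}$ and $Y_{n/2+1}$ is optimal under $\mathcal P_s$. It amounts to deleting a random sampled unit and taking the median of the rest, so its risk depends only on inclusion probabilities of order $n-1$. By Carathéodory's theorem, these can be matched with at most $\binom N{n-1}$ samples.

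## 4. Nearly minimax designs

### 4.1. Regular quantile levels

Fix $n$, $G$ and a level $p\in(0,1)$, and let $k=\lceil pN\rceil$. Put $g(u)=G(|u-p|)$. Let $B_j$ be the distribution function of the $j$-th order statistic of $n$ independent uniform variables on $[0,1]$. It is a polynomial of degree exactly $n$, with $B_j'(u)\propto u^{j-1}(1-u)^{n-j}$. As $N\to\infty$,
$$r_j\to\rho_j:=\int_0^1g\,dB_j.$$

**Definition 4.1.** *The level $p$ is **untied** if $\rho_j$ has a unique minimizer $j$. It is **regular** if in addition, for this $j$ and every even $d$ with $2\le d\le n$, the function $(u-p)B_j^{(d)}(u)$ takes both signs on $(0,1)$.*

At an untied level, for large $N$ this minimizer is $j^*$, and $\Gamma$ is bounded away from zero.

**Proposition 4.1.** *For given $n$ and $G$, all but finitely many levels are regular. For odd $n$, the level $1/2$ is untied but not regular.*

**Remark 4.1.** By Rolle's theorem, $B_j^{(d)}$ has exactly $\min(j-1,n-j,d-1,n-d)$ zeros in $(0,1)$, all simple. So an untied level with $3\le j\le n-2$ is regular unless $p=(j-1)/(n-1)$, or $n$ is odd and $p=(n-j)/(n-1)$. Under square error, $\rho_{j+1}-\rho_j$ has the sign of $j+1-(n+2)p$. For example, the lower quartile is then regular whenever $n\ge11$ and $n+2$ is not divisible by 4.

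### 4.2. Excess risk, discrepancy and support size

**Theorem 4.1.** *Fix $n$, $G$ and a regular level $p$. For all large $N$ and every design,*
$$c\operatorname{disc}(\mathcal P)\le\inf_{t\ \mathrm{invariant}}\mathcal E(\mathcal P,t)\le\mathcal E(\mathcal P,Y_{j^*})\le C\operatorname{disc}(\mathcal P).$$

There is no additive error term. The theorem therefore remains informative for designs whose excess risk is far smaller than $1/N$.

**Theorem 4.2.** *(i) For all $N,n,k,G$ and $M$, we have $\mathcal E_M\le2G(1)\sqrt{N/M}$.*

*Now fix $n,G,p$ and $\gamma\in(0,1)$, let $N$ be large, and let $N\le M\le\gamma\binom Nn$.*

*(ii) If $p$ is regular, then $\mathcal E_M\ge c\sqrt{N/M}$.*

*(iii) If $p$ is untied, then $\mathcal E_M\ge c/\sqrt M$.*

Since $\mathcal E_M$ is nonincreasing in $M$ and $r^*$ has a positive limit, parts (i) and (ii) give the following.

**Corollary 4.1.** *Fix $n$, $G$ and a regular $p$. There is $\varepsilon_0>0$ such that, for large $N$ and $0<\varepsilon\le\varepsilon_0$, the least support size that allows an invariant estimator with maximal risk at most $(1+\varepsilon)r^*$ lies between two constant multiples of $\min(N/\varepsilon^2,N^n)$.*

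For $n\ge3$ and regular $p$, part (ii) also shows that any design with at most $\binom N2$ samples has excess risk at least $cN^{-1/2}$.

### 4.3. Proofs

*Proof of Proposition 4.1.* For $1\le j<n$, let $b_j(u)=u^j(1-u)^{n-j}$ on $[0,1]$, and zero elsewhere. Integration by parts gives $\rho_{j+1}-\rho_j=\binom nj\int b_j\,dg$. This has the sign of
$$\varphi_j(p)=\int_0^1\frac{b_j(p+s)-b_j(p-s)}{b_j(p)}\,dG(s).$$
The integrand equals
$$\Bigl(1+\frac sp\Bigr)^j\Bigl(1-\frac s{1-p}\Bigr)_+^{n-j}-\Bigl(1-\frac sp\Bigr)_+^j\Bigl(1+\frac s{1-p}\Bigr)^{n-j}.$$
It increases in $j$ and decreases in $p$, strictly for small $s>0$. So each $\varphi_j$ has at most one zero, and away from these zeros $\rho_j$ has a unique minimizer. An untied level that is not regular is a zero of one of the finitely many nonzero polynomials $B_j^{(d)}$.

For odd $n$, the identity $\varphi_j(1/2)=-\varphi_{n-j}(1/2)$ shows that $j=(n+1)/2$ is the unique minimizer at $p=1/2$. For this $j$ we have $(u-1/2)B_j''(u)\le0$. □

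Call $v$ a *perturbation* if it is 1-Lipschitz on $[0,1]$ and $v(0)=v(1)=0$. Let $\sigma_d$ denote the $d$-th elementary symmetric polynomial.

**Lemma 4.1.** *Let $v$ be a perturbation and $\phi\in[-1,1]^n$. If $X_1,\dots,X_n$ are independent with distribution functions $u+\phi_lv(u)$, then*
$$Eg(X_{(j)})=\rho_j-\sum_{d=1}^n\frac{(n-d)!}{n!}\,\sigma_d(\phi)\int_0^1B_j^{(d)}v^d\,dg.\tag{2}$$

*Proof.* The probability $P(X_{(j)}\le u)$ is a symmetric multi-affine function of the numbers $u+\phi_lv(u)$. It therefore has the form $\sum_da_d(u)\sigma_d(\phi)v(u)^d$. When all $n$ arguments equal $u+s$, this function is $B_j(u+s)$, so $a_d=B_j^{(d)}(n-d)!/n!$. Now use $Eg(X_{(j)})=g(1)-\int P(X_{(j)}\le u)\,dg(u)$. □

Let $j=j^*$, and let $|A|=m$ with $n\le m\le N-n$. Draw the population values independently, from a continuous law $F_1$ on $A$ and a continuous law $F_0$ off $A$. Let $\psi(i)$ be the expected loss of $Y_j$ on a sample with $|S\cap A|=i$. As the two laws vary, the vectors $\psi$ form a set $\Psi_{N,m}\subseteq[0,G(1)]^{n+1}$, which depends on $A$ only through $m$. Averaging the risk over $x$ gives the exact inequality
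$$\langle D(A),\psi\rangle\le\mathcal E(\mathcal P,Y_j),\qquad\psi\in\Psi_{N,m}.\tag{3}$$

**Lemma 4.2.** *Fix an untied $p$ and $\delta\in(0,1/2)$. For large $N$, all $m\in[\delta N,(1-\delta)N]$ and all $D\in\mathbb R^{n+1}$ with coordinate sum zero,*
$$\sup_{\psi\in\Psi_{N,m}}|\langle D,\psi\rangle|\ge c\|D\|_1.$$
*If $p$ is regular, the same holds without the absolute value.*

*Proof.* Let $p$ be regular and suppose the last assertion fails. By compactness, there is a sequence $N\to\infty$ with $m/N\to\alpha\in(0,1)$, and a vector $D\neq0$ of sum zero, such that $\limsup\sup_\psi\langle D,\psi\rangle\le0$.

Given a perturbation $v$, take $F_1(u)=u+(1-\alpha)v(u)$ and $F_0(u)=u-\alpha v(u)$. By the Glivenko–Cantelli theorem, $\sup_{0\le u\le1}|F_x(u)-u|\to0$ in probability. So $\psi(i)$ converges to (2) with $\phi=\phi^{(i)}$, the vector having $i$ entries $1-\alpha$ and the rest $-\alpha$. Writing $h_d=\sum_iD_i\sigma_d(\phi^{(i)})$, we obtain
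$$\sum_{d=1}^n\frac{(n-d)!}{n!}\,h_d\int B_j^{(d)}v^d\,dg\ge0\quad\text{for every perturbation }v.\tag{4}$$

As a function of $i$, $\sigma_d(\phi^{(i)})$ is a polynomial with leading term $i^d/d!$. These functions, for $0\le d\le n$, form a basis of $\mathbb R^{n+1}$. Since $h_0=0$ and $D\ne0$, there is a least $d\ge1$ with $h_d\neq0$. Replace $v$ by $\theta v$ in (4), divide by $\theta^d$, and let $\theta\downarrow0$. This gives
$$h_d\int B_j^{(d)}v^d\,dg\ge0\quad\text{for every perturbation }v.\tag{5}$$

The measure $dg$ gives negative mass to every open subinterval of $(0,p)$, and positive mass to every open subinterval of $(p,1)$. Let $v$ be a narrow bump at a point where $(u-p)B_j^{(d)}(u)\ne0$. The integral in (5) is then nonzero. For odd $d$ we can reverse its sign by changing $v$ to $-v$. For even $d$, regularity lets us reverse it by moving the bump. Either way (5) is contradicted.

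If the assertion with the absolute value fails, the same argument gives equality in (4) and (5). One bump contradicts this, and regularity is not needed. □

**Lemma 4.3.** *For all $A$, $\|D(A)\|_1\le C\operatorname{disc}(\mathcal P)$. Also $|W|\le C\operatorname{disc}(\mathcal P)$ on $[-1,1]^N$. Here $C$ depends only on $n$.*

*Proof.* Being multi-affine, $W$ is bounded by $\operatorname{disc}(\mathcal P)$ on $[0,1]^N$. At the vector equal to $s$ on $A$ and to 1 elsewhere, its value is $\sum_iD_i(A)s^i$. The first claim follows from the equivalence of norms on polynomials of degree at most $n$. Taking $s=-1$ then bounds $W$ on $\{-1,1\}^N$, and hence on $[-1,1]^N$. □

*Proof of Theorem 4.1.* The upper bound follows from (1) and Lemma 4.3. For the lower bound, Lemma 3.2 lets us take $t=Y_{j^*}$. With $\delta=1/(8n+8)$, inequality (3) and Lemma 4.2 give
$$|W(1_A)|=|D_n(A)|\le C\,\mathcal E(\mathcal P,Y_{j^*})\quad\text{if }\delta N\le|A|\le(1-\delta)N.$$

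For arbitrary $A$, choose $n+1$ disjoint blocks of size $\lfloor N/(4n+4)\rfloor$ inside the larger of $A$ and its complement. For a set $I$ of blocks, let $A^I$ be the symmetric difference of $A$ with their union. Every sample misses some block, so $\sum_I(-1)^{|I|}W(1_{A^I})=0$. For large $N$, all $A^I$ with $I\ne\emptyset$ have sizes in the range just treated. The bound thus extends to $A$, with an extra factor $2^{n+1}$. □

We shall use a standard consequence of Bonami's inequality (O'Donnell, 2014, Chapter 9). If $Q$ is a polynomial of degree at most $n$ in independent uniform signs, then
$$E|Q|\ge3^{-n}(EQ^2)^{1/2}.\tag{6}$$
The next lemma is a weighted form of Theorem 1.3 of Räty and Tomon (2024). Its first step is the classical device of fixing some variables at random and optimizing the others.

**Lemma 4.4.** *If $\mathcal P$ has support size at most $M$, where $N\le M\le\gamma\binom Nn$, then $\operatorname{disc}(\mathcal P)\ge c\sqrt{N/M}$, with $c=c(n,\gamma)$.*

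*Proof.* Put $\nu_a=(\sum_{S\ni a}w_S^2)^{1/2}$. Choose a uniform random subset $T\subseteq\mathcal N$ and independent uniform signs $y_b$, and let
$$Q_a=\sum_{S\cap T=\{a\}}w_S\prod_{b\in S\setminus\{a\}}y_b.$$
Evaluate $W$ at the vector equal to $s\operatorname{sgn}Q_a$ for $a\in T$, and to $y_a$ otherwise. The result is a polynomial in $s$ with linear coefficient $\sum_a|Q_a|$. By Lemma 4.3, this coefficient is at most $C\operatorname{disc}(\mathcal P)$.

We have $E(Q_a^2\mid T)\le\nu_a^2$ and $EQ_a^2=2^{-n}\nu_a^2$. Applying (6) given $T$ therefore yields $E|Q_a|\ge6^{-n}\nu_a$. Hence
$$\sum_a\nu_a\le C\operatorname{disc}(\mathcal P).\tag{7}$$

Let $d_a$ be the number of samples in the support that contain $a$. The set $A=\{a:d_a\le nM/(\sqrt\gamma N)\}$ has at least $(1-\sqrt\gamma)N$ elements. For $a\in A$, the Cauchy–Schwarz inequality over these $d_a$ samples gives
$$\sqrt{d_a}\,\nu_a\ge\pi_a-d_a\Big/\binom Nn\ge\Bigl(\pi_a-\frac nN\Bigr)+(1-\sqrt\gamma)\frac nN.$$
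Now $\sum_{a\in A}(\pi_a-n/N)=\sum_iiD_i(A)\ge-C\operatorname{disc}(\mathcal P)$. Summing over $A$ and using (7), we get
$$(1-\sqrt\gamma)^2n\le C\bigl(1+\sqrt{M/N}\bigr)\operatorname{disc}(\mathcal P).\qquad\square$$

*Proof of Theorem 4.2.* Part (i) is the usual random construction. Let $\mathcal P$ be the empirical distribution of $M$ independent simple random samples. By Hoeffding's inequality, $\max_A|H_{j^*}(A)|\le\sqrt{N/M}$ except with probability at most $2^{N+1}e^{-2N}<1$. Apply (1).

Part (ii) follows from Theorem 4.1 and Lemma 4.4.

For (iii), by Lemma 3.2 it suffices to bound $\mathcal E=\mathcal E(\mathcal P,Y_{j^*})$. Let $A$ be uniform among sets of a given size $m\in[N/4,3N/4]$. The left side of (3) has mean zero, so its mean absolute value is at most $2\mathcal E$. In Lemma 4.2 we may replace $\Psi_{N,m}$ by a net of bounded cardinality, at the cost of halving $c$. Summing over the net gives $E\|D(A)\|_1\le C\mathcal E$.

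For uniform signs $y$ and $A=\{a:y_a=-1\}$ we have $|W(y)|\le\|D(A)\|_1\le2$. Conditioning on $|A|$ gives $E|W(y)|\le C\mathcal E+4e^{-N/8}$. On the other hand,
$$EW(y)^2=\sum_S\mathcal P(S)^2-1\Big/\binom Nn\ge\frac{1-\gamma}M.$$
Since $M\le N^n$, inequality (6) finishes the proof. □

## 5. The median

### 5.1. Designs with small support

For small supports, regularity can be dropped. The next theorem covers in particular the median with odd $n$.

**Theorem 5.1.** *Fix $n\ge3$, a Lipschitz $G$ and an untied level $p$. There is $c>0$ such that $\mathcal E_M\ge c\sqrt{N/M}$ whenever $N\le M\le cN^{3/2}$.*

The constants so far depend on $n$. For the sample median under square error this dependence can be removed on both sides.

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $N$ and $n\ge3$ be odd, $k=(N+1)/2$, $G(u)=u^2$, and $N\le M\le cN^{3/2}/n^2$. Then, with the infimum over designs of support size at most $M$,*
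$$1+c\sqrt{N/M}\le\inf_{\mathcal P}\sup_x\frac{R(\mathcal P,Y_{(n+1)/2};x)}{r^*}\le1+C\sqrt{N/M}.$$

In this range, a larger sample does not reduce the order of the relative cost of a small support.

### 5.2. A design that beats the rate

**Theorem 5.3.** *Let $n=5$, $G(u)=u$, $N$ odd and large, $k=(N+1)/2$, and $M=\lfloor0.998\binom N5\rfloor$. Then*
$$cN^{-5/2}\le\mathcal E_M\le CN^{-9/4}.$$

Here $\sqrt{N/M}$ is of order $N^{-2}$. So "regular" cannot be replaced by "untied" in Theorem 4.1 or Theorem 4.2(ii), and Theorem 5.1 does not extend to all $M\le\gamma\binom Nn$. We do not determine the exact exponent in Theorem 5.3.

The construction combines two modifications of $\mathcal P_s$. The first deletes samples. The second lowers the risk at those populations where the deletions raise it most, and costs little elsewhere.

### 5.3. Proofs

Random variables are *associated* if any two nondecreasing functions of them have nonnegative covariance. Nondecreasing functions of independent variables are associated, and so is the union of independent associated families (Esary et al., 1967).

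The Gaussian construction in the next proof is that of Räty et al. (2023) and Räty and Tomon (2024). We combine it with a convex comparison for associated sums, as in Denuit et al. (2001), which keeps the dependence on $n$ explicit.

**Lemma 5.1.** *Let $n\ge3$, let $G$ be $\Lambda$-Lipschitz, and let $F_0,F_1$ be continuous laws whose average is uniform on $[0,1]$. Let $\psi(i)=Eg(X_{(j)})$ for $n$ independent observations, $i$ from $F_1$ and the rest from $F_0$. Suppose all second differences of $\psi$ are at least $\kappa/n^2$, where $\kappa>0$. Then there is $c=c(\kappa,\Lambda)>0$ such that, for $N\le M\le cN^{3/2}/n^2$, every design of support size at most $M$ satisfies*
$$\mathcal E(\mathcal P,Y_j)\ge\frac cn\sqrt{N/M}.$$

*Proof.* Let $\xi_1,\dots,\xi_N$ be associated Bernoulli$(1/2)$ variables, and let $s$ be the standard deviation of their average. Given $\xi$, draw $x_a\sim F_{\xi_a}$ independently.

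For convex $\chi$ and $a\in S$, put $T=\sum_{b\in S\setminus\{a\}}\xi_b$ and write
$$\chi(T+\xi_a)=\chi(T)+\xi_a\bigl(\chi(T+1)-\chi(T)\bigr).$$
By association, replacing $\xi_a$ by an independent copy does not increase the expectation. Do this successively for all $a\in S$, with $\chi(i)=\psi(i)-\kappa i^2/(2n^2)$. The result is
$$Eg(Y_j)\ge\rho_j+\frac{\kappa}{2n^2}\sum_{a\ne b\in S}\operatorname{Cov}(\xi_a,\xi_b).$$

The expected uniform error of an empirical distribution function of $m$ independent, identically distributed observations is at most $\sqrt{\pi/(2m)}$ (Massart, 1990). Applying this to the two types of units gives $E\sup_{0\le u\le1}|F_x(u)-u|\le2N^{-1/2}+s$. So the expected loss differs from $Eg(Y_j)$ by at most $\Lambda(3N^{-1/2}+s)$. A population of independent uniform values similarly gives $r_j\le\rho_j+3\Lambda N^{-1/2}$. Since $s\ge1/(2\sqrt N)$,
$$\mathcal E(\mathcal P,Y_j)\ge\frac\kappa{2n^2}\sum_{a\neq b}\pi_{ab}\operatorname{Cov}(\xi_a,\xi_b)-13\Lambda s.\tag{8}$$

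Let $\delta=\min(1,\kappa/(1000\Lambda))$. Call a unit heavy if it lies in more than $nM/(\delta N)$ samples of the support, and light otherwise. At most $\delta N$ units are heavy. Any three units include two of the same kind, so each sample has at least $n(n-1)/3\ge2n^2/9$ ordered pairs of the same kind. Thus $\sum\pi_{ab}\ge n^2/9$, either over heavy pairs or over light pairs.

In the first case, give all heavy units one common coin and the light units independent coins. The range of $M$ forces $N^{-1/2}\le c$, so $s\le\delta$ if $c\le\delta$. The right side of (8) is then at least $\kappa/72-13\Lambda\delta\ge\kappa/2000$, which suffices.

In the second case, join two light units when $\pi_{ab}>0$. This graph has maximal degree at most $\Delta=n^2M/(\delta N)$. Take independent standard normal variables $\omega_a$, and put
$$Z_a=\omega_a+\Delta^{-1/2}\sum_{b\sim a}\omega_b,\qquad\xi_a=I(Z_a>0).$$
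The $\xi_a$ are associated. The $Z_a$ have variances in $[1,2]$ and correlations $\varrho_{ab}\geq0$, with $\varrho_{ab}\ge\Delta^{-1/2}$ on edges. Moreover,
$$\frac{\varrho_{ab}}{2\pi}\le\operatorname{Cov}(\xi_a,\xi_b)=\frac{\arcsin\varrho_{ab}}{2\pi}\le\frac{\varrho_{ab}}4.$$
Hence $s^2\le\operatorname{Var}(\sum_aZ_a)/(4N^2)\le(1+\sqrt\Delta)^2/(4N)\le\Delta/N$. The right side of (8) is at least
$$\frac\kappa{36\pi\sqrt\Delta}-13\Lambda\sqrt{\Delta/N}.$$
As $\Delta\le c\sqrt N/\delta$, the second term is at most half the first when $c$ is small. □

*Proof of Theorem 5.1.* Let $j$ minimize $\rho_j$. There is a perturbation $v$ with $\int B_j''v^2\,dg<0$: take a bump near 0 if $j\ge2$, and a bump in $(p,1)$ if $j=1$. Let $F_1(u)=u+\theta v(u)$ and $F_0(u)=u-\theta v(u)$. By (2), the second differences of $\psi$ are
$$-\frac{4\theta^2}{n(n-1)}\int B_j''v^2\,dg+O(\theta^3),$$
which are positive for a small fixed $\theta$. Apply Lemmas 5.1 and 3.2, noting that the range of $M$ forces $N$ to be large. □

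*Proof of Theorem 5.2.* Let $j=(n+1)/2$. By Theorem 4.2 and Lemma 4.2 of MR,
$$r^*=r_j=\frac{(N+1)(N-n)}{4N^2(n+2)}.$$
In our range this lies between two absolute multiples of $1/n$.

*Lower bound.* Let $F_0$ and $F_1$ both put mass $3/4$ uniformly on $[1/8,7/8]$. The remaining mass, which we call extreme, is uniform on $[0,1/8]$ for $F_1$ and on $[7/8,1]$ for $F_0$. A second difference of $\psi$ is the expected mixed difference of $g(X_{(j)})$ when two given observations change type. Under the natural coupling it vanishes unless both are extreme, which has probability $1/16$.

Suppose both are extreme, and at most $j-3$ of the others are. Under all four assignments of the two types, the median is then one of the $m\le n-2$ middle observations. If it is the $i$-th smallest of these, its expected value of $g$ is
$$\frac9{16}\Bigl[\frac{i(i+1)}{(m+1)(m+2)}-\frac i{m+1}+\frac14\Bigr].$$
Each change of type moves $i$ by one, so the expected mixed difference is at least $9/(8n^2)$.

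The probability that more than $j-3$ of the others are extreme is exponentially small in $n$, and the mixed difference is always at least $-1/2$. So $\kappa=1/16$ works for all large $n$. For the finitely many remaining $n$, use the laws in the proof of Theorem 5.1. Lemma 5.1 now applies with an absolute $\kappa$ and $\Lambda=2$.

*Upper bound.* Let $\hat P$ and $\hat E$ refer to the empirical distribution of $M$ independent simple random samples. Put $\eta=\sqrt{N/M}\le1$, $T=1/\eta$, and $V=nL(Y_j,x)$. We show that with positive probability, $\hat EV\le E_{\mathcal P_s}V+108\eta$ for all $x$.

For $s\ge0$, the event $\{V>s\}$ is the disjoint union of two events of the form $\{|S\cap A|\ge j\}$. Each has $\mathcal P_s$-probability at most $e^{-2s}$, by the inequality of Hoeffding (1963) for sampling without replacement. By Bernstein's inequality, except with probability $2^Ne^{-2N}$, every event of this form with $\mathcal P_s$-probability $q$ has $\hat P$-probability at most $q+2\eta\sqrt q+2\eta^2$. Integration over $0\le s\le T$ gives, for all $x$,
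$$\hat E\min(V,T)\le E_{\mathcal P_s}V+8\eta.\tag{9}$$

For the remainder, round each nonzero rank error up in absolute value to a power of two, keeping its sign. Let $\tilde V\in[V,4V]$ be the resulting scaled loss, and put $X=\tilde VI(\tilde V>T)$.

Rounding is monotone, so it commutes with taking the median. As a function of $S$, $X$ is thus determined by the signs of the units' rank errors, and by the nested sets of units with absolute rank error at most $2^l$, for $1\le2^l<N$. Choosing each set inside the next gives at most
$$3^N\prod_l2^{2^{l+2}+1}\le3^N2^{9N}\le e^{8N}$$
such functions. The tail bound on $V$ gives
$$E_{\mathcal P_s}e^{X/4}\le1+E_{\mathcal P_s}\bigl[e^VI(V>T/4)\bigr]\le1+4e^{-T/4}.$$
By Markov's inequality, except with probability $e^{-N}$, all these functions satisfy $\hat EX\le36\eta^2+16e^{-T/4}\le100\eta$. Combine this with (9) and $V\le\min(V,T)+X$. □

*Proof of Theorem 5.3.* The lower bound is Theorem 4.2(iii). We construct a design for the estimator $Y_3$, for which $r_3=r^*$.

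*Two polynomials.* Let $K=\lfloor\sqrt{N/3}\rfloor$. Choose $K$ disjoint clusters of $K$ units each, with union $\mathcal C$. For an injection $\tau:\mathcal C\to\mathcal N\setminus\mathcal C$, put $z_a=y_a-y_{\tau(a)}$, and let $Z_l$ be the sum of the $z_a$ over cluster $l$.

There are signs $\zeta_I$, indexed by the 5-subsets of $\{1,\dots,K\}$, such that
$$f=\sum_I\zeta_I\prod_{l\in I}Z_l\quad\text{satisfies}\quad|f|\le C_1\sqrt K\,\|Z\|_2^5.\tag{10}$$
This is a standard bound of Kahane–Salem–Zygmund type. For random signs, the form $\sum_{l_1<\dots<l_5}\zeta_Iu^{(1)}_{l_1}\cdots u^{(5)}_{l_5}$ at fixed unit vectors exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$. Its norm is at most twice its maximum over a $1/10$-net of the sphere, and such a net needs at most $21^K$ points. A union bound gives (10). Changing all signs if necessary, we may assume that at least half are $-1$.

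Call a pair of units from the same cluster an edge, and write $z_e=z_az_b$ for $e=\{a,b\}$. Define
$$q=\sum_{e\cap e'=\emptyset}z_ez_{e'},$$
the sum being over ordered pairs of edges. For $y\in\{0,1\}^N$ and $h=\|Z\|_2$,
$$q=\Bigl(\sum_ez_e\Bigr)^2-\sum_a\Bigl(\sum_{e\ni a}z_e\Bigr)^2+\sum_ez_e^2\ \ge\ \frac{(h^2-\|z\|_2^2)^2}4-2Kh^2-2K^2.$$
We used $|\sum_{e\ni a}z_e|\le|Z_l|+1$ for $a$ in cluster $l$. Since $\|z\|_2\le K$, for large $K$ we obtain
$$q\ge h^4/8\ \text{ if }h\ge2K,\qquad q\ge-10K^3\ \text{ always}.\tag{11}$$

As polynomials in $y$, both $f$ and $q$ are multi-affine and homogeneous, and both are annihilated by $\partial=\sum_a\partial/\partial y_a$. Let $q_T$ be the coefficients of $q$ in the variables $y$. Let $Uq$ be the multi-affine form of degree 5 whose coefficient at $S$ is $\sum_{T\subset S,\,|T|=4}q_T$. Then
$$Uq(1_A)=(|A|-4)\,q(1_A),\qquad\partial Uq=(N-8)\,q.\tag{12}$$
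For the second identity, the coefficient of $\partial Uq$ at $T$ is $(N-4)q_T+\sum_{b\in T}\sum_{a\notin T}q_{(T\setminus\{b\})\cup\{a\}}$. Each inner sum is $-q_T$, because $\partial q=0$.

*The risk.* Consider the signed weights $w_S$ given by the coefficients of
$$W_\tau=\binom N5^{-1}(f+\lambda Uq),$$
with $\lambda>0$ to be chosen. They sum to $W_\tau(1_{\mathcal N})=0$. For $0\le i\le5$ we have $I(i\ge3)=\binom i3-3\binom i4+6\binom i5$. Hence, by (12),
$$H_3(A)=\Bigl(\tfrac12\partial^2W_\tau-3\partial W_\tau+6W_\tau\Bigr)(1_A)=6\binom N5^{-1}\Bigl[f(1_A)+\lambda\bigl(|A|-\tfrac N2\bigr)q(1_A)\Bigr].$$
Here $\beta_m=\operatorname{sgn}(N/2-m)/N$. So the right side of (1) is at most
$$\frac6N\binom N5^{-1}\sum_{m=1}^{N-1}\Bigl[\,|f(1_{A_m})|-\lambda\bigl|m-\tfrac N2\bigr|\,q(1_{A_m})\Bigr].\tag{13}$$

Let $h_m$ be the value of $\|Z\|_2$ at $1_{A_m}$. Then $|h_{m+1}-h_m|\le1$ and $h_0=h_N=0$. We claim that for an absolute $C_2$,
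$$\sum_{m:\,h_m\ge4K}h_m^5\le C_2\sum_{m:\,h_m\ge2K}\bigl|m-\tfrac N2\bigr|\,h_m^4.\tag{14}$$
Terms on the left with $h_m\le|m-N/2|$ are bounded one by one. If there are others, let $h=h_{m_0}$ be the largest value among them. All of them have $|m-N/2|<h$, so together they contribute at most $3h^6$. At least $h-1$ consecutive integers satisfy $|m-m_0|\le h/2$. They lie in $[1,N-1]$ and have $h_m\ge h/2\ge2K$. The sum on the right is thus at least $(h/2)^4(h-1)^2/4$, which proves (14).

Take $\lambda=8C_1C_2\sqrt K$. By (10), (11) and (14), the expression (13) is at most
$$6\binom N5^{-1}\Bigl[C_1\sqrt K(4K)^5+10\lambda NK^3\Bigr]=O(N^{-9/4}),$$
uniformly in $x$ and $\tau$. By linearity, the same bound holds for the average $W$ of $W_\tau$ over all injections $\tau$.

*Nonnegativity and support.* Consider a multi-affine form with coefficients $a_T$ in the variables $z$. Let $P\subseteq\mathcal C$ and $Q\subseteq\mathcal N\setminus\mathcal C$, with $|Q|=i$. After averaging over $\tau$, the coefficient at $P\cup Q$ in the variables $y$ is
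$$(-1)^i\binom{N-K^2}i^{-1}\sum_{T\supseteq P,\ |T\setminus P|=i}a_T.$$
Coefficients with $i=0$ are unchanged. For $f$ and $i\ge1$, the absolute value is at most $\binom{K^2}i/\binom{N-K^2}i\le1/2$.

For $q$ we have $0\le a_T\le6$, and $a_T=0$ unless every unit of $T$ shares its cluster with another unit of $T$. For $i\ge1$ the sum therefore has at most $3K\cdot K^{2(i-1)}$ nonzero terms, and the coefficient is $O(1/K)$.

Put $\mathcal P(S)=\binom N5^{-1}+w_S$, where the $w_S$ are now the coefficients of $W$. If $S\not\subseteq\mathcal C$, then $\binom N5\mathcal P(S)\ge1/2-O(\lambda/K)>0$ for large $N$. If $S\subseteq\mathcal C$ meets fewer than five clusters, then $\binom N5\mathcal P(S)\ge1$. If it meets the five clusters in $I$, then $\binom N5\mathcal P(S)=1+\zeta_I$.

Thus $\mathcal P$ is a design, and it omits at least $\frac12\binom K5K^5$ samples. As a fraction of $\binom N5$, this number tends to $1/486>0.002$. □
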